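# The Value of Observing the Inner Function in Bayesian Optimization of Composite Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximization of $f(x)=g(h(x))$, where $g$ is known and $h$ is an expensive vector-valued function, and ask how many evaluations are saved by observing $h(x)$ rather than $f(x)$ alone. We answer this at fixed accuracy and growing dimension $d$, for $h$ in a ball of a reproducing kernel Hilbert space on the sphere. Squared exponential and Matérn kernels are included. When $h$ is observed, polynomially many evaluations suffice for every continuous $g$. When only $f$ is observed, the best policy needs $(1-\rho^2)^{-d/2}e^{o(d)}$ evaluations, where $\rho$ is the value of an extremal problem in two variables. For Matérn kernels, exponential growth occurs if and only if $g$ is constant at the start of some analytic arc and larger at its end. For smooth $g$ and noisy evaluations, we also find the exact polynomial exponent under each kind of observation. As a consequence, observing $h$ saves at most a polynomial factor in calibration with squared or absolute errors, but an exponential factor with the Huber loss.

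## 1. Introduction

We study objectives of the form $f(x)=g(h(x))$, in which an expensive black box $h$ returns a vector and a known function $g$ turns that vector into a score. Astudillo and Frazier (2019) proposed modeling $h$ with a multi-output Gaussian process (GP) and sampling by the expected improvement under this model, which they call EI-CF. They proved consistency, and their experiments show gains of several orders of magnitude over standard Bayesian optimization (BO).

Their explanation is that $h(x)$ contains useful information that $f(x)$ lacks. A comparison with standard BO cannot establish this, because standard BO also discards the knowledge of $g$. The value of the information must be measured against the best policy that knows $g$ and the class containing $h$, but observes only $f$.

In this paper, we determine that value in high dimension. We find the exact exponential growth rate of the number of evaluations of $f$ that are needed, for every continuous $g$ (Theorem 1). For smooth $g$ and noisy evaluations, we find the exact polynomial exponents with and without observations of $h$ (Theorem 2). We then characterize the outer functions for which observing $h$ removes an exponential dependence on the dimension (Theorem 3).

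To see what matters, suppose that $h$ varies along one unknown direction. In high dimension, a query chosen without knowledge of this direction is almost orthogonal to it. Such queries see only the beginning of the curve traced by $h$. A policy that observes $h$ detects the motion along this curve. If the curve starts inside a level set of $g$ and only later climbs above it, a policy that observes $f$ detects nothing.

Our main contribution is to show that this obstruction, with one additional known coordinate, accounts for the whole growth rate. We assume no low-dimensional structure on $h$. The proofs construct policies that match the lower bounds on the entire Hilbert space ball.

The resulting distinction is not the one between concave and non-concave scores, or between differentiable and non-differentiable ones. The Huber loss is convex and continuously differentiable, and is assembled from squared and absolute errors. Without observations of $h$ it requires exponentially many evaluations, while each of those two losses requires polynomially many.

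## 2. Related Work

### 2.1 Related Methodological Literature

Astudillo and Frazier (2021) survey composite and other grey-box methods. Xu et al. (2023) prove regret upper bounds for nested grey-box functions. Closest to our question, Ye et al. (2026) use theory and experiments to compare conditioning on $h$ with conditioning on $f$, and examine how the benefit depends on $g$. To our knowledge, no earlier work determines the minimax growth rates for general $g$ or characterizes when they are exponential.

Most analyses of BO fix the dimension and let the accuracy improve (Bull, 2011; Iwazaki, 2026). We take the opposite limit, in which integer powers of $d$ are known to govern kernel regression on the sphere (Ghorbani et al., 2021).

Our lower bounds use a standard hidden-direction argument. Dong et al. (2021) prove an exponential lower bound for a bandit whose reward is a single rectified linear unit, so the existence of a hard outer function is known. Huang et al. (2021) obtain the dimension dependence $d^k$ for structured low-rank polynomials of degree $k$. Rajaraman et al. (2023) bound the complexity of single-index bandits with a known link satisfying a monotonicity condition. In those models the reward depends on a small number of directions. Here it can depend on all of them, and small components can be much stronger at a random query than the component that determines the optimum.

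Our policies discover relevant directions in stages, as in leap analyses of multi-index learning (Abbe et al., 2023; Damian et al., 2025). We control the stages by an energy increment argument, in the tradition of Frieze and Kannan (1999) and Schrijver (2012). One subroutine is the noisy power method (Hardt and Price, 2014), applied to bandits by Huang et al. (2021).

### 2.2 Related Application Literature

In calibration, $h$ is a vector of simulator residuals and $-g$ is a loss (Uhrenholt and Jensen, 2019; Astudillo and Frazier, 2019). In constrained optimization, $h$ collects the objective and the constraints, and $g$ is a penalty function or an augmented Lagrangian (Picheny et al., 2016). Section 5 treats examples of both kinds.

## 3. Problem Description and Standard Approach

Fix a continuous function $g:\mathbb R^m\to\mathbb R$, a radius $B>0$, a noise level $\sigma\ge0$, and a series
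$$\kappa(t)=\sum_{j\ge0}a_jt^j,\qquad a_j\ge0,\qquad \sum_j a_j=1.$$
Let $\mathcal H_d$ be the ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of $\kappa(\langle x,x'\rangle)I_m$ on the closed unit ball of $\mathbb R^d$. The feasible set $\mathcal X_d$ is either the unit sphere or the unit ball. For an unknown $h\in\mathcal H_d$, we wish to solve
$$\max_{x\in\mathcal X_d}f(x),\qquad f=g\circ h.$$

Up to scale, these are all the continuous isotropic kernels that are valid on spheres of every dimension (Schoenberg, 1942). On the sphere, the squared exponential kernel has $\kappa(t)=e^{-(1-t)/\ell^2}$. The Matérn kernel of smoothness $\nu$ has $\kappa(t)=\mathbb E\,e^{-\Lambda(1-t)}$, where $\Lambda$ is inverse-gamma with shape $\nu$.

An evaluation at $x$ returns $\omega(h(x))+\sigma Z$, where $Z$ is independent standard normal noise of the appropriate dimension. In the composite approach $\omega$ is the identity. In the standard approach $\omega=g$. A policy may be adaptive and randomized, and knows everything except $h$.

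Let $N_\omega(d,\varepsilon)$ be the least $n\ge1$ for which some policy makes at most $n$ evaluations and returns $\hat x\in\mathcal X_d$ with
$$\mathbb P\Big(f(\hat x)\ge\max_{\mathcal X_d}f-\varepsilon\Big)\ge\tfrac23\qquad\text{for every }h\in\mathcal H_d.$$
We write $N_h$ when $\omega$ is the identity and $N_f$ when $\omega=g$. All limits are taken as $d\to\infty$ with the other parameters fixed.

## 4. Our Approach

We first record that EI-CF needs polynomially many evaluations (Section 4.1). We then introduce a family of problems in two variables (Section 4.2). These problems give the exact growth rates (Section 4.3) and a classification of outer functions (Section 4.4).

### 4.1 Expected Improvement for Composite Functions

Place the centered GP prior with covariance $\kappa(\langle x,x'\rangle)I_m$ on $h$. After an arbitrary first evaluation, EI-CF samples a maximizer of $\mathbb E_n[\{g(h(x))-f_n^*\}^+]$. Here $\mathbb E_n$ is the posterior expectation and $f_n^*$ is the best value observed.

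**Proposition 1.** *Suppose that $\sigma=0$ and $|g(y)|\le Ce^{C|y|}$. For every $\varepsilon>0$ there is $q$ such that EI-CF reaches $f_n^*\ge\max_{\mathcal X_d}f-\varepsilon$ within $O(d^q)$ evaluations, uniformly over $\mathcal H_d$.*

The proof, in Appendix A, adapts standard arguments of Bull (2011) and Srinivas et al. (2010).

### 4.2 Planar Problems

A *planar problem* is a function $P(u,s)$ in $\mathcal H_2$. We think of $u$ as a direction already discovered and of $s$ as a hidden one. Define the *chords* and the *gap* of $P$ by
$$P_u(t)=P\big(u,\,t\sqrt{1-u^2}\big),\qquad u,t\in[-1,1],$$
$$\operatorname{gap}(P)=\max_{u,t}g(P_u(t))-\max_u g(P_u(0)).$$
The gap is the loss from never discovering the hidden direction. Two quantities measure how well this direction can be hidden.

* The *concealment radius* $\rho(\varepsilon)$ is the supremum of the $\rho\in[0,1]$ for which some $P$ with $\operatorname{gap}(P)\ge\varepsilon$ has $g\circ P_u$ constant on $[-\rho,\rho]$ for every $u$.
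* For smooth $\omega$, the *concealment order* $k_\omega(\varepsilon)$ is the supremum of the integers $k\ge1$ for which some $P$ with $\operatorname{gap}(P)\ge\varepsilon$ has $\omega(P_u(t))=\omega(P_u(0))+O(t^k)$ as $t\to0$, for every $u$.

An empty supremum is zero, and smooth means $C^\infty$. We write $k_h$ and $k_f$ as before. Neither quantity involves $d$. Both are nonincreasing in $\varepsilon$, so they equal their right limits $\rho(\varepsilon+)$ and $k_\omega(\varepsilon+)$ for all but countably many $\varepsilon$.

### 4.3 Exact Growth Rates

Our main result holds with or without noise.

**Theorem 1.** *Let $g$ be continuous, $\sigma\ge0$ and $\varepsilon>0$. Then $\rho(\varepsilon)<1$ and*
$$\frac12\log\frac1{1-\rho(\varepsilon+)^2}\le\liminf_{d\to\infty}\frac{\log N_f(d,\varepsilon)}d\le\limsup_{d\to\infty}\frac{\log N_f(d,\varepsilon)}d\le\frac12\log\frac1{1-\rho(\varepsilon)^2}.$$
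*In particular, for all but countably many $\varepsilon$,*
$$N_f(d,\varepsilon)=\big(1-\rho(\varepsilon)^2\big)^{-d/2}e^{o(d)}.$$

The next result resolves the polynomial scale.

**Theorem 2.** *Let $\sigma>0$. Let $\omega$ be the identity, or let $\omega=g$ with $g$ smooth. Then*
$$k_\omega(\varepsilon+)\le\liminf_{d\to\infty}\frac{\log N_\omega(d,\varepsilon)}{\log d}\le\limsup_{d\to\infty}\frac{\log N_\omega(d,\varepsilon)}{\log d}\le\max\{k_\omega(\varepsilon),2\}.$$
*The order $k_h(\varepsilon)$ is finite for every continuous $g$, and $k_f(\varepsilon)$ is finite for every real-analytic $g$.*

Thus, outside a countable set of accuracies, observing $h$ saves a factor $d^{k_f-k_h+o(1)}$ whenever both orders are finite and at least two. The upper bound also holds for $\sigma=0$, since a policy can add noise itself. Theorems 1 and 2 are proved in Appendices B and C.

Both policies maintain a subspace $U$ of bounded dimension. They probe directions orthogonal to $U$ and add those along which the observations vary. The norm bound on $h$ forces a stage at which little is gained. At that stage, the plane spanned by the components of a maximizer in $U$ and $U^\perp$ carries a planar problem that is almost concealed. Its gap must therefore be small.

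### 4.4 Classification of Outer Functions

A *concealed arc* of $g$ is a real-analytic map $p$ from a neighborhood of $[0,1]$ to $\mathbb R^m$ such that $g\circ p$ is constant near $0$ and $g(p(1))>g(p(0))$.

We call a locally Lipschitz $g$ *transparent* if there are closed sets $R_1,\dots,R_M$ covering $\mathbb R^m$ and real-analytic functions $g_i:\mathbb R^m\to\mathbb R$ such that $g=g_i$ on $R_i$ and
$$y\in R_i,\quad g_i(y')=g_i(y)\quad\Longrightarrow\quad g(y')\le g(y).\tag{1}$$
Every minimum of finitely many analytic functions is transparent, with $R_i=\{g=g_i\}$.

We call $g$ *exponentially hard* for a kernel if $\liminf_d d^{-1}\log N_f(d,\varepsilon)>0$ for all sufficiently large $B$ and sufficiently small $\varepsilon$.

**Theorem 3.** *Let $g$ be continuous and $\sigma\ge0$.*

1. *For every Matérn kernel, $g$ is exponentially hard if and only if it has a concealed arc. If it has none, then $N_f=e^{o(d)}$ for every kernel, $B$ and $\varepsilon$. A concealed polynomial arc of degree $q$ makes $g$ exponentially hard for every kernel with $a_0,\dots,a_q>0$.*
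2. *If $g$ is transparent, then $N_f=d^{O(1)}$ for every kernel, $B$ and $\varepsilon$.*
3. *If $g$ is piecewise affine with finitely many polyhedral pieces, then either it is transparent or it is exponentially hard for every kernel with $a_0,a_1>0$.*

The proof is in Appendix D. For piecewise affine $g$, part 3 is a dichotomy between polynomial and exponential growth.

Such a dichotomy fails for general smooth $g$. The function $g(y)=\operatorname{sign}(y)e^{-1/|y|}$ is strictly increasing, so it has no concealed arc. If $a_1>0$, the problem $P(u,s)=cs$ shows that $k_f(\varepsilon)=\infty$ for small $\varepsilon$. With noise, $N_f$ is then superpolynomial and subexponential.

## 5. Examples

Below we use that $P(u,s)=\sum_jp_js^j$ has squared RKHS norm $\sum_j|p_j|^2/a_j$.

### 5.1 Calibration Losses

The functions $-\|y\|_2^2$, $-\|y\|_1$ and $-\|y\|_\infty$ are transparent. So are the outer functions of all the test problems of Astudillo and Frazier (2019), which are analytic. For these, $N_f$ is polynomial.

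Now let $g(y)=-\ell(y_1)-\ell(y_2)$, where $\ell$ is the Huber loss: $\ell(z)=z^2/2$ for $|z|\le1$ and $\ell(z)=|z|-1/2$ otherwise. For $1<b\le2$, the problem $P(u,s)=(bs,\,3-b^2s^2/2)$ satisfies
$$g(P(u,s))=-\tfrac52+\tfrac12\big((|bs|-1)^+\big)^2.$$
This is constant for $|s|\le1/b$, and the gap is $(b-1)^2/2$. Suppose that $a_0,a_1,a_2>0$, that $B^2\ge9/a_0+4/a_1+4/a_2$, and that $\varepsilon<1/8$. Then $\rho(\varepsilon+)\ge(1+\sqrt{2\varepsilon})^{-1}$, and Theorem 1 gives
$$N_f(d,\varepsilon)\ge(8\varepsilon)^{-d/4}e^{-o(d)}.$$
This holds without noise, where EI-CF needs only polynomially many evaluations.

### 5.2 Penalty Functions

To maximize $h_1$ subject to $h_2\ge0$, one may take $g(y)=y_1-\lambda((-y_2)^+)^p$ with $\lambda>0$. For $p=1$ this equals $\min\{y_1,y_1+\lambda y_2\}$ and is transparent. For $p=2$, the arc $t\mapsto(\lambda(t-\frac12)^2,\,t-\frac12)$ is concealed. The quadratic penalty is therefore exponentially hard for squared exponential and Matérn kernels.

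### 5.3 Exact Exponents for Least Squares

Let $g(y)=-|y|^2$ and $\sigma>0$. If $m=1$, a positive gap forces $P_u(0)\ne0$ for all $u$. Then $P_u-P_u(0)$ and $P_u^2-P_u(0)^2$ vanish to the same order, so $k_h=k_f$ for every kernel.

Vector outputs change this. Let $m\ge2$, and let $\kappa$ be a polynomial of degree $q\ge2$ with $a_0,\dots,a_q>0$. For all small $\varepsilon$,
$$N_h=d^{\,q+o(1)},\qquad N_f=d^{\,2q-1+o(1)}.$$
Indeed, $k_h\le q$ because $P$ has degree at most $q$, and $P=c(1-s^q,0,\dots,0)$ attains this order for small $c>0$. If $|P|^2$ had order at least $2q$, it would equal $A(u)+c's^{2q}$ with $c'\ge0$, and the gap would be zero. Finally, $1-2qs^{2q-1}+(2q-1)s^{2q}$ is nonnegative on $\mathbb R$ and vanishes at $1$. It is therefore a sum $p_1^2+p_2^2$ of squares of polynomials of degree at most $q$. The problem $P=c(p_1,p_2,0,\dots,0)$ has order $2q-1$ and gap $c^2$.

## 6. Conclusion and Future Work

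We have reduced the high-dimensional complexity of composite optimization to extremal problems in the plane. The reduction gives exact growth rates and identifies the outer functions for which observing $h$ gives an exponential advantage.

The results are worst-case and asymptotic. The policies behind Theorems 1–3 have very large constants, obtained by compactness, and are not intended for practice. We do not show that EI-CF attains the optimal polynomial exponent. Other open cases are box domains, outputs with different kernels, and exact polynomial exponents without noise or with non-smooth $\omega$.

## Appendix A. A Polynomial Bound for EI-CF

*Proof of Proposition 1.* The posterior of $h(x)$ is $\mathcal N(\mu_n(x),s_n(x)^2I_m)$ with $s_n\le1$. Cauchy–Schwarz in the RKHS gives $|h-\mu_n|\le Bs_n$.

Choose $\theta>0$ such that $|y|\le B$ and $|y'-y|\le\theta$ imply $|g(y')-g(y)|\le\varepsilon/2$. While the regret exceeds $\varepsilon$, the acquisition value at a maximizer of $f$ is at least
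$$2c:=\frac\varepsilon2\min_{|b|\le B}\mathbb P(|Z-b|\le\theta)>0.$$
By dominated convergence, there is $\tau>0$ such that $\mathbb E|g(y+s(Z-b))-g(y)|\le c$ whenever $|y|,|b|\le B$ and $0\le s\le\tau$. A step with $s_n(x_{n+1})\le\tau$ therefore increases $f_n^*$ by at least $c$. This happens a bounded number of times.

Choose $q$ with $\sum_{j>q}a_j\le\tau^4/4$, and put $D=\binom{d+q}q$. If $2D$ steps had $s_n(x_{n+1})>\tau$, the Gram matrix of those points would have determinant greater than $\tau^{4D}$.

This matrix has trace at most $2D$, so its largest $D$ eigenvalues have product at most $2^D$. It is also the sum of a matrix of rank at most $D$ and a positive semidefinite matrix of trace at most $D\tau^4/2$. Its other $D$ eigenvalues thus have product at most $(\tau^4/2)^D$. The determinant is at most $\tau^{4D}$, a contradiction. ∎

## Appendix B. The Exponential Rate

### B.1 Basic Definitions and Assumptions

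For a subspace $U$, let $\mathbb B(U)$ and $\mathbb S(U)$ be its unit ball and sphere, and let $\Pi_U$ be the orthogonal projection. Put $r_u=\sqrt{1-|u|^2}$. Let $f^*$ be the maximum of $f$ over the whole unit ball. Our policies compete with $f^*$ but query and return only points of the sphere, so they cover both feasible sets.

Throughout, $U$ is a nonzero subspace whose dimension is bounded independently of $d$. For $u\in\mathbb B(U)$ and $\xi\in\mathbb B(U^\perp)$, write
$$h_{u,\xi}(t)=h(u+tr_u\xi),\qquad t\in[-1,1].$$
Let $c_j[\psi]$ be the $j$th Taylor coefficient at $0$ of a function $\psi$ of one variable.

Constants and $o(1)$ terms may depend on the fixed parameters, on tolerances, and on the bound for $\dim U$. They are uniform in $h$ and in all points and directions. "With high probability" means with probability $1-o(1)$.

A coordinate $S$ of a uniform point on the sphere in $\mathbb R^n$, $n\ge3$, has density
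$$z_n(1-s^2)^{(n-3)/2},\qquad \tfrac12\le z_n\le\sqrt n.\tag{2}$$

### B.2 Preliminary Results

**Lemma B.1.** *Let $h\in\mathcal H_d$.*

1. *We have $|h|\le B$. The functions $h$ and $f$ have moduli of continuity independent of $h$ and $d$. The set $\mathcal H_2$ is compact in the uniform norm.*
2. *Composing $h$ with a linear contraction of the input does not increase its norm. The energy $\mathcal E(U)=\|h\circ\Pi_U\|^2\le B^2$ satisfies, for $U\subset U'$,*
$$\sup_{x\in\mathbb B(U')}|h(x)-h(\Pi_Ux)|^2\le\mathcal E(U')-\mathcal E(U).$$
3. *Let $|z|\le1$ and let $E$ be a subspace orthogonal to $z$. On $\mathbb B(E)$, the function $\Delta(\xi)=h(z+r_z\xi)-h(z)$ has norm at most $B$ for the kernel $\lambda(\langle\xi,\xi'\rangle)I_m$, where $\lambda(t)=\kappa(|z|^2+r_z^2t)-\kappa(|z|^2)$. If $\xi,\xi'$ are i.i.d. in $\mathbb B(E)$ and $J\ge2$ is even, then*
$$\mathbb E|\Delta(\xi)|^J\le B^J\big(\mathbb E\langle\xi,\xi'\rangle^J\big)^{1/2}.$$
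*In particular, $\mathbb E|\Delta(\xi)|^2\le B^2(\dim E)^{-1/2}$ for uniform $\xi\in\mathbb S(E)$.*
4. *Let $\omega$ be smooth. Each derivative of $\omega\circ h_{u,\xi}$ is uniformly bounded on $[-\frac12,\frac12]$. For every $j$ and $\eta>0$ there is $\tau>0$ such that two curves $p,p'$ of the form $h_{u,\xi}$ with $\sup|p-p'|\le\tau$ satisfy $|c_j[\omega\circ p]-c_j[\omega\circ p']|\le\eta$. These bounds do not depend on $U$.*

*Proof.* Let $\varphi(x)=(\sqrt{a_j}\,x^{\otimes j})_{j\ge0}$. Then $h_i(x)=\langle\theta_i,\varphi(x)\rangle$, with $\theta_i$ in the closed span of the features and $\sum_i|\theta_i|^2=\|h\|^2$.

For part 1, we have $|\varphi(x)|\le1$ and
$$|\varphi(x)-\varphi(x')|^2\le\sum_ja_j\min\{2,j|x-x'|\}^2.$$
Compactness follows from weak compactness of the Hilbert space ball and the Arzelà–Ascoli theorem.

For part 2, $\varphi(Lx)=(\bigoplus_jL^{\otimes j})\varphi(x)$. This operator is a contraction when $L$ is. For $L=\Pi_U$ and $L=\Pi_{U'}$ we obtain nested orthogonal projections, so $\|h\circ\Pi_{U'}-h\circ\Pi_U\|^2=\mathcal E(U')-\mathcal E(U)$.

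For part 3, the features $\chi(\xi)=\varphi(z+r_z\xi)-\varphi(z)$ have inner products $\lambda(\langle\xi,\xi'\rangle)$, and $|\lambda(t)|\le|t|$. Hence
$$\mathbb E\Delta_i^J=\langle\theta_i^{\otimes J},\mathbb E\chi(\xi)^{\otimes J}\rangle\le|\theta_i|^J\big(\mathbb E\langle\xi,\xi'\rangle^J\big)^{1/2}.$$
Now apply Minkowski's inequality in $L^{J/2}$ to $\sum_i\Delta_i^2$.

For part 4, we have $|\varphi(u+tr_u\xi)|\le1$ for complex $|t|\le1$. So every $h_{u,\xi}$ extends to a holomorphic map on the unit disc that is bounded by $B$ and real on the real axis. These maps form a compact set by Montel's theorem. On this set, the uniform distance on $[-\frac12,\frac12]$ is continuous and separates points, so it induces the same topology. Each derivative of $\omega\circ p$ on this interval depends continuously on $p$, and both claims follow. ∎

Part 2 has a consequence that we use repeatedly. Choose unit vectors $e\in U$ and $e'\in U^\perp$ whose span contains a point attaining $f^*$. Then $P(u,s)=h(ue+se')$ is a planar problem, its chords are the curves $h_{ue,e'}$, and
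$$f^*-\max_{\mathbb B(U)}f\le\operatorname{gap}(P).\tag{3}$$
In the same way, every $h_{u,\xi}$ with $|\xi|=1$ is a chord of a planar problem.

A *$\tau$-net* is a finite set $\mathcal N\subset\mathbb B(U)$ with the following property. For every $u\in\mathbb B(U)$ there is $u'\in\mathcal N$ such that $\sup|h_{u,\xi}-h_{u',\xi}|\le\tau$ for all $h$ and $\xi$. By part 1, there is one whose size is bounded in terms of $\tau$ and $\dim U$.

**Lemma B.2 (Subspace expansion).** *Fix $\tau,\delta>0$. Suppose that, for every $\beta>0$ and every bound on $\dim U$, some procedure takes $U$, makes $O(n(d))$ evaluations, and returns $U'\supset U$ of bounded dimension. Suppose that with probability at least $1-\beta-o(1)$,*
$$\sup_{x\in\mathbb B(U')}|h(x)-h(\Pi_Ux)|\le\tau\quad\Longrightarrow\quad\max_{\mathbb B(U)}f\ge f^*-\varepsilon+\delta.\tag{4}$$
*Then $N_\omega(d,\varepsilon)=O(n(d)+d)$.*

*Proof.* Start from a line $U_0$. Apply the procedure $L=\lceil B^2/\tau^2\rceil$ times with $\beta=1/(4L)$, obtaining $U_0\subset\dots\subset U_L$. Some energy increment is at most $\tau^2$, and at that stage the premise of (4) holds. Thus $\max_{\mathbb B(U_L)}f\ge f^*-\varepsilon+\delta$ with probability at least $3/4-o(1)$.

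Take a net of $\mathbb B(U_L)$ fine enough that its best point loses at most $\delta/2$. For each $u$ in it, draw a uniform $\xi\in\mathbb S(U_L^\perp)$ and evaluate $u+r_u\xi$ a total of $d$ times. Estimate $f$ there by the average observation, or by $g$ of the average when $h$ is observed. By Lemma B.1(3), with high probability both the true and the estimated values equal $f(u)+o(1)$, for all $u$ in the net. Return the sampled point with the best estimate. ∎

### B.3 Proof of the Main Result

*Proof of Theorem 1.* If $g\circ P_u$ is constant on $[-\rho,\rho]$ for all $u$, then $\operatorname{gap}(P)$ is at most the common modulus of continuity of $g\circ P$ at $1-\rho$. Hence $\rho(\varepsilon)<1$.

**Lower bound.** There is nothing to prove if $\rho(\varepsilon+)=0$. Otherwise, let $0<\rho<\rho(\varepsilon+)$. Choose $P$ with $\operatorname{gap}(P)>\varepsilon$ and every $g\circ P_u$ constant on $[-\rho,\rho]$. For a uniform unit vector $v\perp e_1$, define
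$$h^v(x)=P(x_1,\langle v,x\rangle),\qquad h^0(x)=P(x_1,0),\qquad t_v(x)=\frac{\langle v,x\rangle}{\sqrt{1-x_1^2}},\tag{5}$$
where $x_1$ is the first coordinate and $0/0=0$. Both functions lie in $\mathcal H_d$. For $d\ge3$, the maximum of $g\circ h^v$ on $\mathcal X_d$ equals that of $g\circ P$ on the disc. For fixed $x$, (2) gives
$$\mathbb P(|t_v(x)|>\rho)\le\pi_d:=2\sqrt d\,(1-\rho^2)^{(d-4)/2}.$$

Run a policy with $n$ evaluations on $h^0$. With probability at least $1-(n+1)\pi_d$, all its queries and its output satisfy $|t_v|\le\rho$. On this event, the run on $h^v$ with the same randomness and noise is identical, and its regret is at least $\operatorname{gap}(P)>\varepsilon$. Therefore $(n+1)\pi_d\ge2/3$. Let $\rho\uparrow\rho(\varepsilon+)$.

**Upper bound.** Fix $\rho\in(\rho(\varepsilon),1)$. There is $\delta>0$ such that every planar problem satisfies
$$\sup_{|u|\le1,\ |t|\le\rho}|g(P_u(t))-g(P_u(0))|\le\delta\quad\Longrightarrow\quad\operatorname{gap}(P)\le\varepsilon-\delta.\tag{6}$$
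Otherwise, a limit in $\mathcal H_2$ of counterexamples with $\delta\to0$ would show that $\rho(\varepsilon)\ge\rho$.

Put $\eta=\delta/6$. Choose $\tau$ so that, on the ball of radius $B$, changing the argument of $g$ by at most $\tau$ changes its value by at most $\eta$.

Given $U$, take a $\tau$-net $\mathcal N$. For each $u\in\mathcal N$, draw $\lceil d^2(1-\rho^2)^{-d/2}\rceil$ independent points $u+r_u\xi$, with $\xi$ uniform on $\mathbb S(U^\perp)$. Evaluate each point $d^2$ times. By Gaussian tail bounds, with high probability every average is within $\eta$ of its mean. Let $x_u^+$ and $x_u^-$ be the points with the largest and smallest averages. Let $U'$ be the span of $U$ and all the $x_u^\pm$.

Fix $u\in\mathcal N$. Let $t_*e$, with $|e|=1$ and $0\le t_*\le\rho$, maximize $f(u+r_uv)$ over $v\in U^\perp$ with $|v|\le\rho$. Call the maximum $M_u$. By (2), each draw has $S=\langle\xi,e\rangle\in[t_*,t_*+1/d]$ with probability at least $cd^{-1}(1-\rho^2)^{d/2}$.

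Given $S$, the sampled point is $z+r_z\xi'$, where $z=u+r_uSe$ and $\xi'$ is uniform on $\mathbb S(U^\perp\cap e^\perp)$. For such $S$, parts 1 and 3 of Lemma B.1 show that its value is at least $M_u-\eta$ with conditional probability $1-o(1)$. With high probability some draw has such a value, and then $M_u\le f(x_u^+)+3\eta$.

Under the premise of (4), $f(x_u^+)\le f(u)+\eta$, so $M_u\le f(u)+4\eta$. The same argument applies to the minimum. Passing from $\mathcal N$ to $\mathbb B(U)$ costs a further $2\eta$. Thus
$$|f(u+r_uv)-f(u)|\le\delta\qquad\text{for all }u\in\mathbb B(U)\text{ and }v\in U^\perp\text{ with }|v|\le\rho.$$
Now (3) and (6) give the conclusion of (4). Lemma B.2 yields $N_f=O(d^4(1-\rho^2)^{-d/2})$. Let $\rho\downarrow\rho(\varepsilon)$. ∎

## Appendix C. The Polynomial Exponents

### C.1 Basic Definitions

Let $E=U^\perp$ and $n=\dim E=d-O(1)$. The norm $\|\cdot\|_2$ refers to the uniform probability measure on $\mathbb S(E)$. We identify a homogeneous polynomial $Y$ with its symmetric multilinear form $Y[\cdot,\dots,\cdot]$, whose Hilbert–Schmidt norm is $\|Y\|_{\rm HS}$.

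Let $G_i$ be the Gegenbauer polynomial of degree $i$ for this sphere, with $G_i(1)=1$. Let $D_i$ be the dimension of the spherical harmonics of degree $i$. We use the following standard facts (Atkinson and Han, 2012, Chapter 2).

* The harmonics of degree $i$ have reproducing kernel $D_iG_i(\langle\xi,\xi'\rangle)$, so they satisfy $\sup|Y|\le D_i^{1/2}\|Y\|_2$. The $D_i$ are nondecreasing, and $D_i\sim n^i/i!$ for fixed $i$.
* For $0\le s<1$ and $e\in\mathbb S(E)$, the Poisson kernel $\sum_is^iD_iG_i(\langle e,\xi\rangle)$ is a probability density. Under its law $\pi_{s,e}$, a harmonic $Y$ of degree $i$ has mean $s^iY(e)$.
* The recurrence $(2i+n-2)\,tG_i=(i+n-2)G_{i+1}+iG_{i-1}$ holds.

The recurrence implies that
$$t^l=\sum_{i\le l}b_{l,i}G_i(t),\qquad b_{l,i}\ge0,\qquad\sum_ib_{l,i}=1,\qquad b_{l,i}=O(n^{-(l-i)/2})\text{ for fixed }l.\tag{7}$$
A harmonic homogeneous polynomial of degree $j$ has Gaussian second moment $j!\|Y\|_{\rm HS}^2$, by Wick's formula. Hence
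$$\|Y\|_2^2=\frac{j!\,\|Y\|_{\rm HS}^2}{n(n+2)\cdots(n+2j-2)}.\tag{8}$$

### C.2 Preliminary Results

Fix $u\in\mathbb B(U)$ and put $\Delta(\xi)=h(u+r_u\xi)-h(u)$. The first lemma shows that values on the sphere asymptotically determine the Taylor coefficients at $u$.

**Lemma C.1.** *Let $Q$ be a real polynomial on $\mathbb R^m$ with bounded degree and coefficients. Let $T_j$ be the term of degree $j$ in the power series of $Q\circ\Delta$. Let $Y_j$ be the harmonic component of degree $j$ of $Q\circ\Delta$ on $\mathbb S(E)$, extended homogeneously. Then $\sum_jD_j\|Y_j\|_2^2\le C$. For each fixed $j$, we have $\|Y_j\|_{\rm HS}\le C$ and $\sup_{\mathbb B(E)}|Y_j-T_j|=o(1)$.*

*Proof.* Take tensor products of the features in Lemma B.1(3). This shows that $Q\circ\Delta$ has bounded norm for the kernel given by
$$\sum_{p=0}^{\deg Q}\lambda(t)^p=\sum_lq_lt^l.$$
The $q_l$ are nonnegative with bounded sum, and their tails vanish uniformly in $u$. Indeed, the coefficients of $\lambda$ beyond degree $L$ sum to at most $\sum_{l>L}a_l$. Those of $\lambda^p$ beyond degree $pL$ sum to at most $p$ times this.

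For any set $I$ of degrees, $\sum_{l\in I}T_l$ has bounded norm for the kernel $\sum_{l\in I}q_lt^l=\sum_i\beta_iG_i$, where $\beta_i=\sum_{l\in I}q_lb_{l,i}$. The eigenvalues of this kernel are $\beta_i/D_i$. The harmonic components $Z_i$ of $\sum_{l\in I}T_l$ therefore satisfy
$$\sum_iD_i\|Z_i\|_2^2/\beta_i\le C,\qquad\sup|Z_i|\le C\sqrt{\beta_i},$$
with $Z_i=0$ when $\beta_i=0$.

Taking all degrees proves the first claim, and (8) gives the second. For $I=\{j\}$, (7) gives $\beta_i=o(1)$ for $i<j$. So $T_j$ differs by $o(1)$ on the sphere from its component of degree $j$. For $I=\{l:l>j\}$, (7) and the uniform tails give $\beta_j=o(1)$. Terms of degree below $j$ have no component of degree $j$. Hence $Y_j-T_j=o(1)$ on the sphere, and by homogeneity on the ball. ∎

**Lemma C.2.** *Let $\omega$ be smooth and scalar-valued, and put $T_j(\xi)=c_j[\omega\circ h_{u,\xi}]$. Fix $j\ge1$ and $0<\gamma<1/4$. There is a homogeneous polynomial $Y$ of degree $j$ with $\|Y\|_{\rm HS}\le C$ and $\sup_{\mathbb B(E)}|Y-T_j|=o(1)$, with the following property. For any $x_1,\dots,x_j\in\mathbb B(E)$, a bounded number of evaluations gives an estimate of $Y[x_1,\dots,x_j]$ with bias $O(d^{-j-2})$ and variance $O(d^{2\gamma j})$.*

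*Proof.* Choose an even $J$ with $\gamma(J-j)\ge j+2$. Let $Q$ be the Taylor polynomial of degree $J-1$ of $\omega(h(u)+\cdot)$ at zero. Take $Y=Y_j$ from Lemma C.1.

Let $d^{-1/4}\le s\le1/2$, and let $\xi,\xi'$ be independent with law $\pi_{s,e}$. By (7),
$$\mathbb E\langle\xi,\xi'\rangle^J=\sum_ib_{J,i}s^{2i}=O(s^{2J}).$$
Lemma B.1(3) gives $\mathbb E|\Delta(\xi)|^J=O(s^J)$. The Taylor remainder of $\omega$ is $O(|\Delta|^J)$, and the $Y_i$ are uniformly bounded. So an evaluation at $u+r_u\xi$ has bounded variance and mean
$$\sum_{i<J}s^iY_i(e)+O(s^J).$$

Choose constants $w_l$ with $\sum_{l=1}^Jw_ll^i=\mathbf 1\{i=j\}$ for $0\le i<J$. Make one such evaluation for each $s=ld^{-\gamma}$, and combine them with weights $d^{\gamma j}w_l$. This estimates $Y(e)$ with bias $O(d^{-\gamma(J-j)})$ and variance $O(d^{2\gamma j})$. The procedure does not require knowledge of $Q$. Finally, use homogeneity and the polarization identity
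$$Y[x_1,\dots,x_j]=\frac1{2^jj!}\sum_{z\in\{\pm1\}^j}z_1\cdots z_j\,Y\Big(\sum_iz_ix_i\Big).\qquad∎$$

The next lemma requires no assumption on the rank of $Y$.

**Lemma C.3.** *Let $Y$ be a symmetric $j$-linear form on $E$ with $\|Y\|_{\rm HS}\le C$. Suppose that independent estimates of its values on $\mathbb B(E)^j$ are available, with bias $O(d^{-j-2})$ and variance $O(d^\alpha)$, where $0<\alpha<1$. Fix $\eta,\beta>0$. From $O(d^{\max\{j,2\}+2\alpha}\log d)$ estimates one can find $V\subset E$ of bounded dimension such that, with probability at least $1-\beta-o(1)$,*
$$\sup_{\xi\in\mathbb B(E)}|Y(\xi)-Y(\Pi_V\xi)|\le j\eta.$$

*Proof.* By symmetry and telescoping, it suffices to ensure that $\|Y[v,\cdot,\dots,\cdot]\|_{\rm HS}\le\eta$ for every unit $v\in E$ orthogonal to $V$.

If $j=1$, average $\lceil d^{1+2\alpha}\rceil$ estimates of each coordinate. With high probability the resulting vector has error $o(1)$, and its span is a suitable $V$. Assume from now on that $j\ge2$.

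*Reduction to matrices.* Let $M=Y[\cdot,\cdot,z_3,\dots,z_j]$, where the $z_i$ are independent vectors of random signs in an orthonormal basis of $E$. Then $M$ is symmetric and
$$\mathbb E|Mv|^2=\|Y[v,\cdot,\dots,\cdot]\|_{\rm HS}^2.$$
Applying the Hilbert space Khintchine inequality to each $z_i$ gives $\mathbb E\|M\|_{\rm HS}^4\le3^{j-2}C^4$.

Draw a sufficiently large constant number $L$ of copies $M_l$. By Chebyshev's inequality, with probability at least $1-\beta$ all $\|M_l\|_{\rm HS}$ are bounded by a constant $C'$ and
$$\Big\|\frac1L\sum_lM_l^2-\mathbb EM^2\Big\|_{\rm HS}\le\frac{\eta^2}2.$$
It remains to find, for each $M=M_l$, a subspace $V_M$ of bounded dimension with $|Mv|^2\le\eta^2/2$ for unit $v\perp V_M$. The sum of these subspaces is then a suitable $V$.

*Matrix–vector products.* For unit $w$, coordinate $i$ of $Mw$ equals
$$n^{(j-2)/2}\,Y[e_i,w,z_3/\sqrt n,\dots,z_j/\sqrt n].$$
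Average $\lceil d^{j-1+2\alpha}\rceil$ estimates per coordinate. At cost $O(d^{j+2\alpha})$ this gives $Mw+\zeta$, where the coordinates of $\zeta$ are independent with mean $O(d^{-3})$ and variance $O(d^{-1-\alpha})$. For a unit vector $v$ fixed before the product is computed, Chebyshev's inequality gives
$$|\zeta|\le d^{-\alpha/4},\qquad|\langle v,\zeta\rangle|\le d^{-1/2-\alpha/4}\tag{9}$$
with probability $1-O(d^{-\alpha/2})$. We will use $O(\log d)$ products, so we may assume (9) for all of them.

*Power iteration.* Put $\theta=\eta/2$ and start with $W=\{0\}$. Let $\Pi$ be the projection onto $E\cap W^\perp$. A run begins at a uniform unit vector $w$ in this space and takes at most $\lceil\log_2d\rceil$ steps. Each step computes $y=\Pi(Mw+\zeta)$. If $|y|>\theta/4$, add $w$ to $W$ and begin a new run. Otherwise replace $w$ by $y/|y|$, ending the run if $y=0$. Stop after a run that adds nothing.

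The added vectors are orthonormal and satisfy $|Mw|\ge\theta/5$. So there are at most $25C'^2/\theta^2$ of them, and we may abort if this number is exceeded.

Suppose that at the start of a run $\Pi M\Pi$ has a unit eigenvector $v$ whose eigenvalue exceeds $\theta$ in absolute value. By (2), with high probability the initial vector has $|\langle v,w\rangle|\ge d^{-1/2-\alpha/8}$. By (9), $|\langle v,y\rangle|\ge\theta|\langle v,w\rangle|/2$. Every step that adds nothing therefore at least doubles $|\langle v,w\rangle|$. This cannot happen $\lceil\log_2d\rceil$ times. Hence $\|\Pi M\Pi\|_{\rm op}\le\theta$ when we stop.

Let $V_M$ be spanned by $W$ and by estimates of $Mw_i$, where $(w_i)$ is an orthonormal basis of $W$. For unit $v\perp V_M$,
$$|Mv|^2=|\Pi M\Pi v|^2+\sum_i\langle Mw_i,v\rangle^2\le\theta^2+o(1)\le\eta^2/2.\qquad∎$$

### C.3 Proof of Theorem 2

**Lower bound.** Let $1\le k\le k_\omega(\varepsilon+)$ be an integer. Choose a planar problem of order at least $k$ with gap greater than $\varepsilon$. By Lemma B.1(4) and boundedness,
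$$|\omega(P_u(t))-\omega(P_u(0))|\le C|t|^k\qquad\text{for all }u,t\in[-1,1].$$

Use the functions in (5). Let $\mathbb P_v$ and $\mathbb P_0$ be the laws of a run with $N$ evaluations on $h^v$ and $h^0$. For fixed $x$, the average of $|t_v(x)|^{2k}$ over $v$ is $O(d^{-k})$. By the chain rule for relative entropy, the average of $\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_v)$ is $O(Nd^{-k})$.

Under $\mathbb P_0$, the event $|t_v(\hat x)|\le d^{-1/4}$ has average probability $1-o(1)$. For large $d$, this event implies failure on $h^v$, by uniform continuity. A successful policy therefore has average total variation distance at least $2/3-o(1)$ between $\mathbb P_0$ and $\mathbb P_v$. Pinsker's inequality gives $N\ge cd^k$.

**Upper bound.** Suppose that $k=k_\omega(\varepsilon)$ is finite. By compactness and Lemma B.1(4), there is $\delta>0$ such that
$$\|c_j[\omega\circ P_u]\|_\infty\le\delta\ \text{ for all }u\text{ and }1\le j\le k\quad\Longrightarrow\quad\operatorname{gap}(P)\le\varepsilon-\delta.\tag{10}$$
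Otherwise a limit would have gap at least $\varepsilon$ and order at least $k+1$. Put $\eta=\delta/4$, and take $\tau$ from Lemma B.1(4) for all $j\le k$.

Given $U$, take a $\tau$-net $\mathcal N$. Fix $u\in\mathcal N$, a component of $\omega$, and $1\le j\le k$, and let $T_j$ be as in Lemma C.2. Lemmas C.2 and C.3, with $\alpha=2\gamma j$ and $\gamma$ small, give a subspace $V$ with
$$\sup_{\xi\in\mathbb B(E)}|T_j(\xi)-T_j(\Pi_V\xi)|\le\eta+o(1).$$
Divide the allowed failure probability among these finitely many calls. Let $U'$ be the sum of $U$ and all the subspaces obtained.

Under the premise of (4), $h_{u,\Pi_V\xi}$ is within $\tau$ of the constant curve $h_{u,0}$. Hence $|T_j(\Pi_V\xi)|\le\eta$, and $|T_j(\xi)|\le3\eta$ for large $d$. Passing from $\mathcal N$ to $\mathbb B(U)$ adds $\eta$. Now (3) and (10) give the conclusion of (4). By Lemma B.2,
$$N_\omega=O\big(d^{\max\{k,2\}+4\gamma k}\log d\big).$$
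Since $\gamma$ can be arbitrarily small, the upper bound follows.

**Finiteness.** Suppose that $P_u(t)-P_u(0)=O(t^k)$ for every $u$. Then $P(u,s)-P(u,0)$ has no terms of total degree below $k$. It is an orthogonal projection of $P$, so its norm is at most $B$. Its values are therefore bounded by $B(\sum_{j\ge k}a_j)^{1/2}$. For large $k$ this forces $\operatorname{gap}(P)<\varepsilon$, so $k_h(\varepsilon)$ is finite.

If $g$ is analytic and $k_f(\varepsilon)=\infty$, compactness gives $P$ with gap at least $\varepsilon$ and $c_j[g\circ P_u]=0$ for all $u$ and $j\ge1$. By the identity theorem every $g\circ P_u$ is constant, a contradiction. ∎

## Appendix D. Classification of Outer Functions

### D.1 Concealed Arcs

We prove parts 1 and 3 of Theorem 3.

Suppose that $\rho(\varepsilon)>0$, and take a planar problem witnessing this. Along the chord through its maximizer, $g\circ P_u$ is constant near $0$ and larger at some $t_*\in(-1,1)$. Then $t\mapsto P_u(t_*t)$ is a concealed arc. So if there is no concealed arc, $\rho$ vanishes identically and Theorem 1 gives $N_f=e^{o(d)}$.

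Conversely, let $p$ be a concealed arc. If it is a polynomial of degree $q$ and $a_0,\dots,a_q>0$, then $P(u,s)=p(s)$ has finite norm. This gives $\rho(\varepsilon+)>0$ for large $B$ and small $\varepsilon$.

For a Matérn kernel, $a_j=\mathbb E[e^{-\Lambda}\Lambda^j/j!]$. Restricting the expectation to $\Lambda\in[j,j+1]$ and using Stirling's formula gives $a_j\ge c(1+j)^{-\nu-2}$. Every real power series in $s$ with radius of convergence greater than one thus has finite norm. For $0<b<1$, put
$$\phi_b(s)=\frac{\log(1-bs)}{\log(1-b)}.$$
This map is holomorphic near the closed unit disc and fixes $0$ and $1$. With $L=|\log(1-b)|$, it sends that disc into the rectangle
$$-\frac{\log2}L\le\operatorname{Re}z\le1,\qquad|\operatorname{Im}z|\le\frac\pi{2L}.$$
For $b$ close to one, $p$ extends holomorphically to a neighborhood of this rectangle. Then $P(u,s)=p(\phi_b(s))$ has finite norm and positive gap, and $g\circ P$ is constant for small $|s|$. Theorem 1 completes part 1.

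For part 3, let $R_i$ be the full-dimensional closed polyhedral pieces of $g$, and let $g_i$ be the corresponding affine functions. Suppose that (1) fails for some $i$, $y$ and $y'$. Translate both points by the same small vector so that $y$ lies in the interior of $R_i$. We still have $g_i(y')=g_i(y)$ and $g(y')>g(y)$. The segment from $y$ to $y'$ is a concealed arc of degree one, and part 1 applies. ∎

### D.2 Transparent Outer Functions

We prove part 2 of Theorem 3. The policy cannot see which analytic piece of $g$ is active. We show that a sufficiently accurate fit to $f$ nevertheless recovers the Taylor coefficients of one active piece, and that this is enough.

**Step 1: One flat piece suffices.** There are $k\ge1$ and $\eta>0$ such that, for every chord $p$ of a planar problem and every $i$,
$$\operatorname{dist}(p(0),R_i)\le\eta,\quad\max_{1\le j\le k}|c_j[g_i\circ p]|\le\eta\quad\Longrightarrow\quad\max_{[-1,1]}g\circ p\le g(p(0))+\frac\varepsilon4.\tag{11}$$
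Otherwise, let $k\to\infty$ and $\eta\to0$, and pass to a limit with $i$ fixed. The limiting chord starts in $R_i$, and $g_i\circ p$ is constant by the identity theorem. Yet $g$ increases by at least $\varepsilon/4$ along it, contrary to (1).

Choose $\tau$ so that Lemma B.1(4) holds with tolerance $\eta/3$ for all $g_i$ and all $j\le k$. Decrease it so that changes of size $\tau$ in the ball of radius $B$ change $g$ by at most $\varepsilon/4$. Given $U$, carry out the remaining steps for each $u$ in a $\tau$-net. Put $E=U^\perp$, and regard functions at $u+r_u\xi$ as functions of $\xi\in\mathbb S(E)$.

**Step 2: Fitting.** Put $J=k+1$, and let $h^J$ be the sum of the harmonic components of $h$ of degree below $J$. By Lemma C.1, $h^J$ is uniformly bounded and $\|h-h^J\|_2=O(d^{-J/2})$. These truncations lie in a space of dimension $O(d^J)$. So $\mathcal H_d$ has a subset of log-cardinality $O(d^J\log d)$ that approximates every element within $O(d^{-J/2})$ in $L^2$.

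Evaluate at $d^{3J+1}$ independent uniform points. Select from this subset the $\hat h$ for which $g\circ\hat h$ has the least squared error on the observations. Up to a term common to all candidates, the criterion is an average of sub-Gaussian variables. By a union bound, with high probability it is within $d^{-J}$ of its mean for every candidate. Since $g$ is Lipschitz on bounded sets,
$$\|g\circ\hat h-g\circ h\|_2=O(d^{-J/2}).$$

**Step 3: Two pieces have the same Taylor coefficients.** On a set of measure at least $1/2$, the three quantities $|g\circ\hat h-g\circ h|$, $|h-h^J|$ and $|\hat h-\hat h^J|$ are $O(d^{-J/2})$. Hence there are indices $i,i'$ and a set $A\subset\mathbb S(E)$ of measure at least $1/(2M^2)$ on which $h\in R_i$, $\hat h\in R_{i'}$, and
$$\Psi:=g_i\circ h^J-g_{i'}\circ\hat h^J=O(d^{-J/2}).$$
Lemma B.1(3) then gives $\operatorname{dist}(h(u),R_i)=o(1)$. Put $T_j(\xi)=c_j[g_i\circ h_{u,\xi}]$ and $\hat T_j(\xi)=c_j[g_{i'}\circ\hat h_{u,\xi}]$. We claim that
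$$\sup_{\mathbb B(E)}|T_j-\hat T_j|=o(1),\qquad1\le j\le k.\tag{12}$$

Fix $e\in\mathbb S(E)$. Write a uniform point as $\xi=e\sin\theta+\xi'\cos\theta$, where $|\theta|\le\pi/2$ and $\xi'$ is an independent uniform unit vector in $E\cap e^\perp$. The density of $\theta$ is at most $\sqrt d$, and $|\theta|\le d^{-1/4}$ with high probability.

By Fubini's theorem, for a set of $\xi'$ of measure at least $1/(4M^2)$, the corresponding slice of $A$ has probability at least $1/(4M^2)$. Each such slice contains $k+1$ angles in $[-d^{-1/4},d^{-1/4}]$ that are pairwise at least $cd^{-1/2}$ apart.

For fixed $\xi'$, the functions $h^J$ and $\hat h^J$ are bounded trigonometric polynomials in $\theta$ of degree below $J$. Thus $\Psi$ has bounded derivatives in $\theta$ of every fixed order. For $j\le k$, its divided difference at $j+1$ of the above angles is $O(d^{(j-J)/2})=o(1)$. This difference also equals $c_j[\Psi]+O(d^{-1/4})$. Hence $c_j[\Psi]=o(1)$ for $j\le k$.

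Let $H$ be the Taylor polynomial of degree $k$ of $\xi\mapsto h(u+r_u\xi)$, and define $\hat H$ likewise. By Lemma C.1, $h^J-H=o(1)$ on $\mathbb B(E)$. Expand
$$H(e\sin\theta+\xi'\cos\theta)-H(e\sin\theta)$$
in powers of $\sin\theta$ and $\cos\theta$. Each coefficient is a homogeneous polynomial in $\xi'$ of positive degree and bounded Hilbert–Schmidt norm. As in Lemma B.1(3), its mean square is $O(d^{-1/2})$.

We can therefore choose one of the above $\xi'$ for which
$$h^J(e\sin\theta+\xi'\cos\theta)-H(e\sin\theta)=o(1)$$
uniformly in $\theta$, and likewise for $\hat h$. These are trigonometric polynomials of bounded degree, so the same holds for their derivatives. It follows that the Taylor coefficients up to order $k$ of
$$g_i(H(e\sin\theta))-g_{i'}(\hat H(e\sin\theta))$$
are $o(1)$. Substituting $\theta=\arcsin t$ gives $T_j(e)-\hat T_j(e)=o(1)$. The bounds are uniform in $e$, and the pair $(i,i')$ does not depend on $e$. Homogeneity now proves (12).

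**Step 4: Expanding the subspace.** Start with $W=U$. While some $x$ in the unit ball has $|\hat h(x)-\hat h(\Pi_Wx)|>\tau$, add $x$ to $W$. This uses no evaluations, and it stops within $B^2/\tau^2$ additions by Lemma B.1(2). Put $V=W\cap E$. Our choice of $\tau$ gives $|\hat T_j(\xi)-\hat T_j(\Pi_V\xi)|\le\eta/3$. Let $U'$ be the sum of the subspaces $W$ over the net.

Under the premise of (4), $|T_j(\Pi_V\xi)|\le\eta/3$. Applying (12) twice gives
$$|T_j(\xi)|\le2\eta/3+o(1)\le\eta\qquad\text{for all }\xi\in\mathbb B(E)\text{ and }1\le j\le k.$$
By (11), $f(u+r_u\xi)\le f(u)+\varepsilon/4$ for every $u$ in the net and every $\xi\in\mathbb B(E)$. The net property then gives $f^*\le\max_{\mathbb B(U)}f+\varepsilon/2$. This is (4) with $\delta=\varepsilon/2$, and Lemma B.2 yields $N_f=O(d^{3k+4})$. ∎
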